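# Computing Stationary Points for a Class of Constrained Optimization Problems Related to NMF: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convergence theorems for multiplicative updates in nonnegative matrix factorization (NMF) state that limit points are stationary. We determine how hard it is to compute a stationary point by any algorithm, when the accuracy is given in binary and the rank is part of the input. We consider the two-term error functions of Takahashi and Seki with positive coefficients, fixed rational constants satisfying their sign and degree conditions, and inner exponents $c_1>c_2$. If $c_1$ and $c_2$ have opposite signs, the problem is solvable in polynomial time. If they have the same sign, it is CLS-complete, already at rank one, with or without a positive lower bound on the variables. The hard cases include the weighted Euclidean distance, and also the unweighted α- and β-divergences with negative parameter. Hardness for a fixed rank greater than one is left open.**

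## I. Introduction

Given a nonnegative $m\times n$ matrix $X$ and a rank $r$, nonnegative matrix factorization (NMF) [1], [2] looks for an $m\times r$ matrix $W$ and an $r\times n$ matrix $H$ that solve

$$\text{minimize } D(W,H)\quad\text{subject to } W\ge\epsilon,\ H\ge\epsilon. \tag{1}$$

Here $D$ measures the error between $X$ and $WH$, and the inequalities are entrywise. The original problem has $\epsilon=0$. A positive $\epsilon$ is often used to keep the algorithms well defined [4], [5].

The standard algorithms are the multiplicative updates of Lee and Seung [2], which Yang and Oja [3] extended to many error functions. To analyze them together, Takahashi and Seki [6] introduced the class

$$D(W,H)=a_1S_1^{d_1}+a_2S_2^{d_2},\qquad S_t=\sum_{ij}b_{tij}(WH)_{ij}^{c_t}, \tag{2}$$

and gave conditions on the constants for the limit points of the update with $\epsilon>0$ to be stationary. Later analyses [7]–[9] reach the same conclusion for other error functions and models. Stationarity is thus the common goal of this theory, and one would like to know for which error functions it can be reached efficiently.

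The known hardness results concern global optimization. Vavasis [10] proved that NMF is NP-hard, and Vandaele [11] recently proved strong NP-hardness for the Euclidean distance at rank two. Gillis and Glineur [12] proved NP-hardness of weighted rank-one approximation. None of these results excludes a fast method for finding some stationary point.

The class that captures the latter task is CLS [13]. It equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [14], and its complete problems have no polynomial-time algorithm under cryptographic assumptions [15]. Finding a Karush–Kuhn–Tucker (KKT) point on a box is CLS-complete for polynomials of degree five [16] and even of degree two [17]. Those objectives may have arbitrary coefficients and active constraints. In contrast, (2) has a rigid form, and at rank one a small $\epsilon$ has no effect on stationarity. We are not aware of an earlier CLS-hardness result for (1).

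In this paper, we show that for $c_1>c_2$ the complexity is decided by the sign of $c_1c_2$. The hardness proof needs only one of the two coefficient arrays in (2) to vary. It therefore applies to some standard unweighted divergences. For example, a stationary point of $\sum_{ij}(X_{ij}-(WH)_{ij})^2$ with $X>0$ can be computed to high accuracy in polynomial time, while the same task for $\sum_{ij}(X_{ij}-(WH)_{ij})^2/X_{ij}$ is CLS-complete at rank one.

## II. Main Results

We fix nonzero rational constants $a_t,c_t,d_t$ $(t=1,2)$ such that

$$a_1c_1d_1>0>a_2c_2d_2,\qquad \Delta:=c_1d_1-c_2d_2>0,\qquad c_1>c_2. \tag{3}$$

The first two conditions are taken from [6]. The third holds for every error function listed there.

For positive $W,H$ and an entry $z$ of either matrix, put

$$P_z=\frac{\partial(a_1S_1^{d_1})}{\partial z},\qquad R_z=-\frac1{P_z}\frac{\partial(a_2S_2^{d_2})}{\partial z}.$$

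Both are positive when all $b_{tij}>0$, and $\partial D/\partial z=P_z(1-R_z)$. The update of [6] multiplies $z$ by a fixed positive power of $R_z$ and then raises the result to $\epsilon$ if necessary.

We call a positive feasible pair $(W,H)$ *$\delta$-stationary* if every entry $z$ satisfies

$$R_z\le1+\delta,\qquad\text{and}\qquad R_z\ge1-\delta\ \text{ if } z>(1+\delta)\epsilon. \tag{4}$$

For $\delta=0$, these are the positive KKT points of (1), or equivalently the positive fixed points of the update. We use a relative tolerance because an absolute one can be met trivially at very large or very small matrices for some exponents.

*Problem STAT:* Given positive rationals $b_{tij}$, rationals $\epsilon\ge0$ and $0<\delta\le1/2$, all in binary, and a rank $r$ in unary, find a rational $\delta$-stationary point.

*Theorem 1:* Suppose that (3) holds. Then STAT is solvable in polynomial time in each of the following cases.

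(a) $c_1>0>c_2$.

(b) $0<2c_2\le c_1$, $d_1\ge1\ge d_2$, and the input is restricted so that all $b_{1ij}$ are equal.

The proof of Theorem 1 is given in Section IV.

*Theorem 2:* Suppose that (3) holds and $c_1c_2>0$. Then STAT is CLS-complete. It remains so when $r=1$, $\epsilon$ is any fixed nonnegative rational, and $b_{tij}=1$ for all $i,j$ in the term with the smaller $|c_t|$.

The proof of Theorem 2 is given in Section V.

Theorems 1(a) and 2 cover all constants satisfying (3). Theorem 2 also applies to approximation in distance. Indeed, $\ln R_z$ is Lipschitz in the logarithms of the entries, with a constant depending only on the exponents. Hence a feasible point within relative distance $c\delta$ of a positive stationary point is $\delta$-stationary, for a constant $c>0$.

We now apply the theorems to the usual divergences, with data $X_{ij}>0$, weights $\omega_{ij}>0$ and $Y=WH$. Up to additive constants, the β- and α-divergences are

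$$\sum_{ij}\omega_{ij}\left(\frac{Y_{ij}^\beta}{\beta}-\frac{X_{ij}Y_{ij}^{\beta-1}}{\beta-1}\right),\qquad \sum_{ij}\omega_{ij}\left(\frac{Y_{ij}}{\alpha}-\frac{X_{ij}^\alpha Y_{ij}^{1-\alpha}}{\alpha(1-\alpha)}\right).$$

Our $\beta$ exceeds that of [6] by one. The pair $(c_1,c_2)$ is $(\beta,\beta-1)$ for the first family. For the second it is $(1,1-\alpha)$ if $\alpha>0$ and $(1-\alpha,1)$ if $\alpha<0$. This gives Table I. The logarithmic limits $\beta=0,1$ and $\alpha=1$ are treated at the end of Section IV.

TABLE I. COMPLEXITY OF COMPUTING A $\delta$-STATIONARY POINT FOR POSITIVE DATA AND A FIXED RATIONAL PARAMETER. THE UPPER BOUNDS HOLD FOR EVERY RANK, AND HARDNESS HOLDS AT RANK ONE.

| Error function | $\omega_{ij}=1$ | Arbitrary $\omega_{ij}>0$ |
|---|---|---|
| $\beta<0$ | CLS-complete | CLS-complete |
| $0\le\beta\le1$ (includes Itakura–Saito and I-divergence) | polynomial | polynomial |
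| $1<\beta\le2$ (includes Euclidean) | polynomial | CLS-complete |
| $\beta>2$ | open | CLS-complete |
| $\alpha<0$ (includes $\sum(X-Y)^2/X$) | CLS-complete | CLS-complete |
| $0<\alpha<1/2$ | open | CLS-complete |
| $1/2\le\alpha<1$ (includes Hellinger) | polynomial | CLS-complete |
| $\alpha\ge1$ (includes $\sum(X-Y)^2/Y$) | polynomial | polynomial |

## III. Reduction to Rank One and to a Box

We call a quantity *moderate* if it is at most $2^{p(L)}$, where $L$ is the length of the data on which it depends and the polynomial $p$ depends only on the fixed constants. A function on a box is *tame* if it and its first two derivatives have moderate bounds, and if it and its gradient can be evaluated to any given number of bits in polynomial time.

A point $z$ of a box is a *$\delta$-KKT point* of $f$ if, for every $i$,

- $\partial_if(z)\le\delta$ unless $z_i$ is within $\delta$ of its lower bound, and
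- $\partial_if(z)\ge-\delta$ unless $z_i$ is within $\delta$ of its upper bound.

The usual definition makes these exceptions only on the boundary itself. For tame functions the two versions are polynomially equivalent, as one sees by moving nearly active coordinates to their bounds.

Suppose that all columns of $W$ equal $w$ and all rows of $H$ equal $h^T$. Then the ratios $R_z$ coincide with those of $(w,h)$ in the rank-one problem with coefficients $r^{c_t}b_{tij}$. Upper bounds for $r=1$ therefore imply upper bounds for every $r$. The new coefficients may be irrational, but this section and the next only require that they can be evaluated to any precision.

From now on, $r=1$. Differentiation gives

$$R_{w_i}=\lambda\,w_i^{c_2-c_1}\frac{\sum_jb_{2ij}h_j^{c_2}}{\sum_jb_{1ij}h_j^{c_1}},\qquad \lambda=\lambda(w,h)=-\frac{a_2c_2d_2S_2^{d_2-1}}{a_1c_1d_1S_1^{d_1-1}}, \tag{5}$$

and a symmetric formula for $R_{h_j}$. Choose an integer $B\ge2mn$ of polynomial length with $1/B\le b_{tij}\le B$.

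*Lemma 1:* Suppose that each of the positive vectors $w$ and $h$ has one of the following properties:

- its largest entry is at most twice its smallest entry;
- its largest entry has $R_z\ge1/2$ and its smallest entry has $R_z\le3/2$.

Then, with $M=B^{O(1)}$, the entries of each vector are within a factor $M$ of one another, and

$$M^{-1}\le R_z\,(w_ih_j)^\Delta\le M\qquad\text{for all } z,i,j. \tag{6}$$

*Proof:* The quotient of sums in (5) varies with $i$ by a factor of at most $B^4$. The second property therefore gives $(\max w/\min w)^{c_1-c_2}\le3B^4$. The same holds for $h$, which proves the first claim.

Fix one product $Y=w_ih_j$. Up to factors $B^{\pm O(1)}$, all products equal $Y$, the sum $S_t$ equals $Y^{c_t}$, and $R_z$ equals

$$Y^{c_2(d_2-1)-c_1(d_1-1)+c_2-c_1}=Y^{-\Delta}.\qquad∎$$

*Lemma 2:* There are $\epsilon_0=B^{-O(1)}$ and $1\le M'=B^{O(1)}$ such that, if $0\le\epsilon\le\epsilon_0$, every $\delta$-stationary point satisfies $|R_z-1|\le M'\delta$ for all $z$.

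*Proof:* Lemma 1 applies by (4). Since $R_z\le3/2$, it gives $(w_ih_j)^\Delta\ge2/(3M)$. For a suitable $\epsilon_0$, all products $w_ih_j$ therefore exceed $4\epsilon^2$. Hence one of the vectors, say $h$, has all entries above $2\epsilon$, and $|R_{h_j}-1|\le\delta$ for all $j$.

Let $p_i$ and $q_j$ be the row and column sums of the array $b_{1ij}(w_ih_j)^{c_1}/S_1$. By (5),

$$\sum_ip_iR_{w_i}=\lambda S_2/S_1=\sum_jq_jR_{h_j}\ge1-\delta.$$

Thus $\sum_ip_i(1+\delta-R_{w_i})\le2\delta$. Every summand is nonnegative, and $p_i\ge B^{-O(1)}$ by Lemma 1. The claim follows. ∎

In particular, an instance with $\epsilon=0$ reduces to one with $\epsilon=\epsilon_0$.

*Lemma 3:* Let $\epsilon>0$. One can compute $\Lambda$ and $\delta'>0$ in polynomial time such that every $\delta'$-KKT point of $D$ on $[\epsilon,\Lambda]^{m+n}$ is $\delta$-stationary.

*Proof:* Take any moderate $\Lambda\ge4\epsilon$ with $(\Lambda\epsilon/2)^\Delta>2M$. On the box, $P_z\ge\pi$ for some $\pi>0$ with moderate reciprocal. Put $\delta'=\delta\min(\pi,\epsilon)$.

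At a $\delta'$-KKT point, $R_z\ge1-\delta$ unless $z\le(1+\delta)\epsilon$, and $R_z\le1+\delta$ unless $z\ge\Lambda/2$. Hence Lemma 1 applies. If some entry $z$ were at least $\Lambda/2$, then $R_z\ge1/2$ and some product $w_ih_j$ would be at least $\Lambda\epsilon/2$. This contradicts (6), so (4) holds. ∎

The function $D$ is tame on this box. Finding an approximate KKT point of a tame function is in PPAD, since it asks for an approximate fixed point of the projected gradient map. It is in PLS, since that map, with a small step and rounded to a fine grid, decreases the function until such a point is reached (see [14]). Therefore STAT belongs to CLS whenever (3) holds.

## IV. Proof of Theorem 1

In both cases, the problem becomes convex after one scalar is frozen. The underlying convexity is classical. In (a) it is that of geometric programming, and in (b) it is the regime in which $\ell^p$ norms of nonnegative matrices are tractable (cf. [18]).

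*Lemma 4:* Let $Z$ be a rational box and $I$ a rational closed interval. Let $\Phi:Z\times I\to\mathbb R$ and $\Sigma:Z\to I$ be tame, with $\Phi(\cdot,\sigma)$ convex for every $\sigma\in I$. Then one can compute in polynomial time a point $z^*$ that is a $\delta$-KKT point of $\Phi(\cdot,\Sigma(z^*))$.

*Proof:* Choose $\eta>0$ with $\eta\|z\|_\infty\le\delta/2$ on $Z$. Let $z(\sigma)$ minimize $\Phi(z,\sigma)+\frac\eta2\|z\|_2^2$ on $Z$. By strong convexity, $z(\sigma)$ has a moderate Lipschitz constant, and the ellipsoid method [19] computes it to any given number of bits in polynomial time.

The function $\Sigma(z(\sigma))-\sigma$ also has a moderate Lipschitz constant. It is nonnegative at the left end of $I$ and nonpositive at the right end. We apply bisection, stopping when the computed value is within a prescribed tolerance of zero. This takes polynomially many steps. If the tolerance is $\delta$ divided by a large moderate number, a sufficiently accurate approximation of the final $z(\sigma)$ has the required property. ∎

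By Section III, it suffices to find an approximate KKT point of $D$ on $[\epsilon,\Lambda]^{m+n}$ with $\epsilon>0$. The coordinate changes below are increasing and alter tolerances only by moderate factors. Taking $\Lambda/\epsilon$ to be a suitable power of two keeps the boxes rational. In each case, $I$ is a positive interval with moderate bounds that contains the range of $\Sigma$.

In case (a), use the coordinates $\log_2(w_i/\epsilon)$ and $\log_2(h_j/\epsilon)$, in which $S_1$ and $S_2$ are convex. Put

$$\Phi=S_1/c_1-\sigma S_2/c_2,\qquad\Sigma=\lambda(w,h).$$

Then $\Phi$ is convex because $c_1>0>c_2$. At $\sigma=\Sigma$ we have $\nabla D=a_1c_1d_1S_1^{d_1-1}\nabla\Phi$, and the factor is positive and moderate. Lemma 4 gives the desired point.

In case (b), use $x_i=(w_i/\epsilon)^{c_1}$ and $y_j=(h_j/\epsilon)^{c_1}$. Write $s=\sum_ix_i$ and $s'=\sum_jy_j$, so that $S_1=bss'$ for a constant $b>0$. Put

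$$\Phi=a_1\left(\frac b2\Bigl(\sigma s^2+\frac{s'^2}{\sigma}\Bigr)\right)^{d_1}+a_2S_2^{d_2},\qquad\Sigma=s'/s.$$

The first term is convex, since $a_1>0$ and $d_1\ge1$. The function $S_2$ is a positive combination of the functions $(x_iy_j)^{c_2/c_1}$, which are concave since $0<c_2/c_1\le1/2$. The map $S\mapsto a_2S^{d_2}$ is decreasing and convex, since $a_2d_2<0$ and $d_2\le1$. Hence $\Phi$ is convex. At $\sigma=\Sigma$ we have $\nabla\Phi=\nabla D$, and Lemma 4 completes the proof. ∎

For the I-divergence and the Itakura–Saito divergence, the term $Y^c/c$ with $c=0$ is read as $\ln Y$. Formula (5) then holds with $\lambda=1$, Lemmas 1–3 hold with $\Delta=1$, and $D$ itself is convex in logarithmic coordinates. These cases are therefore also solvable in polynomial time.

## V. Proof of Theorem 2

Membership in CLS was shown in Section III. For hardness, we use the following result.

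*Lemma 5 (Fearnley, Goldberg, Hollender and Savani [17]):* Given a rational quadratic polynomial $f$ and a tolerance $\delta_0>0$ in binary, it is CLS-hard to find a $\delta_0$-KKT point of $f$ on the unit box.

We first remove the constraints and obtain a system of cubic equations. We then realize this system as the leading part of the equations $R_z=1$. Both steps must control *every* approximate solution, including saddle points.

### A. A system of cubic equations

*Lemma 6:* The following problem is CLS-hard. Given a rational symmetric $N\times N$ matrix $Q$ and a rational vector $g$, both with entries in $[-1,1]$, and a rational $\delta_*>0$, find $z\in\mathbb Q^N$ such that

$$|z_i^3+(Qz)_i+g_i|\le\delta_*\qquad(i=1,\dots,N). \tag{7}$$

*Proof:* We start from Lemma 5. After an affine change of variables and a scaling, we may assume that the box is $[-1,1]^{n_0}$ and $\delta_0\le1/2$. We may also assume that each $\partial_if$ is 1-Lipschitz in the maximum norm, with $|\partial_if(0)|\le1$.

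We replace the box by a penalty of exponentially high degree, computed by repeated squaring. Simulating a circuit by squared residuals, which then carry the gradient back to the inputs, is a device used in [17].

*Step 1: A quartic polynomial.* Choose an integer $k=O(\log(1/\delta_0))$, and then positive rationals $K,\delta_1,\theta$ of polynomial length, such that

$$2^{1-k}\le\frac{\delta_0}2,\quad 4^{k+2}e^{-2^k\delta_0}\le\frac{\delta_0}6,\quad \frac{16\cdot20^k}{\sqrt K}\le\frac{\delta_0}6,\quad \delta_1=\frac{\delta_0}{18\cdot4^k},\quad 128K\theta^2\le\delta_1. \tag{8}$$

Define

$$\Gamma(z,s)=(z^2-s)^2+3\theta^2z^2s^2+\theta^4s^4.$$

Take variables $z_{il}$ for $1\le i\le n_0$ and $0\le l\le k$, write $x_i=z_{i0}$, and put

$$\Psi(z)=f(x)+\sum_i\left(K\sum_{l=0}^{k-1}\Gamma(z_{il},z_{i,l+1})+z_{ik}^4\right).$$

We claim that if $\|\nabla\Psi(z)\|_\infty\le\delta_1$, then the projection of $x$ onto the box is a $\delta_0$-KKT point of $f$.

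Let $e_{il}=z_{il}^2-z_{i,l+1}$ and $Z=\max(1,\|z\|_\infty)$. For fixed $i$, apply the operator $\sum_l2^lz_{il}\,\partial/\partial z_{il}$ to $\Psi$. It maps $e_{il}^2$ to $2^{l+2}e_{il}^2$, and it maps the other two terms of $\Gamma$ to nonnegative quantities. Hence

$$x_i\partial_if(x)+4K\sum_le_{il}^2+4z_{ik}^4\le2^{k+1}\delta_1Z\le Z. \tag{9}$$

Since $|x_i\partial_if(x)|\le2Z^2$, we obtain $|e_{il}|\le Z/\sqrt K$ and $z_{ik}^2\le Z$. For $l<k$ it follows that $z_{il}^2=z_{i,l+1}+e_{il}\le2Z$. Therefore

$$Z\le2,\qquad |e_{il}|\le2/\sqrt K.$$

Induction on $l$ now gives

$$\bigl|z_{il}-x_i^{2^l}\bigr|\le\frac{5^l-1}{2\sqrt K}\le1. \tag{10}$$

Indeed, (10) implies $|z_{il}+x_i^{2^l}|\le5$, so the next error is at most five times the present one plus $2/\sqrt K$. In particular $x_i^{2^k}\le3$, and so $|x_i|\le1+2^{1-k}\le1+\delta_0/2$.

Because $Z\le2$, the terms containing $\theta$ contribute at most $128K\theta^2\le\delta_1$ to each partial derivative of $\Psi$. Put $\mu_l=2Ke_{il}$. Then each of

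$$\partial_if(x)+2z_{i0}\mu_0,\qquad 2z_{il}\mu_l-\mu_{l-1}\ \ (0<l<k),\qquad 4z_{ik}^3-\mu_{k-1}$$

has absolute value at most $2\delta_1$. Substituting backward from the last expression gives

$$|\partial_if(x)|\le4^k(16|z_{ik}|+3\delta_1). \tag{11}$$

If $|x_i|\le1-\delta_0$, then (8), (10) and (11) give $|\partial_if(x)|\le\delta_0/2$. Otherwise $|x_i|>1/2$, and (9) gives

$$\operatorname{sgn}(x_i)\,\partial_if(x)\le2^{k+3}\delta_1\le\delta_0/2.$$

Projection onto the box changes each partial derivative by at most $\delta_0/2$. This proves the claim.

*Step 2: Separating the fourth powers.* With $t_\pm=1/(3\theta)\pm\theta s$, direct expansion gives

$$\Gamma(z,s)=\frac{z^4}2+\frac{(z+t_-)^4+(z-t_-)^4}4+\frac{t_+^4}2-\frac{z^2}{3\theta^2}+\frac{s^2}3-\frac1{81\theta^4}.$$

After renumbering the variables, we can therefore write

$$\Psi(z)=\sum_i\kappa_iz_i^4+\sum_l\kappa'_l\ell_l(z)^4+\psi(z).$$

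Here all $\kappa_i,\kappa_l'$ are positive, every variable occurs in the first sum, the $\ell_l$ are affine, and $\psi$ is quadratic. Introduce new variables $t_l$ and put

$$\widehat\Psi(z,t)=\sum_i\kappa_iz_i^4+\sum_l\kappa'_lt_l^4+\frac{K'}2\sum_l(t_l-\ell_l(z))^2+\psi(z).$$

Suppose that $\|\nabla\widehat\Psi(z,t)\|_\infty\le\delta_2\le1$. The penalty is a nonnegative quadratic form in $(z,t-\ell(0))$, so its derivative in the direction $(z,t-\ell(0))$ is nonnegative. Consequently,

$$4\sum_i\kappa_iz_i^4+4\sum_l\kappa'_lt_l^3(t_l-\ell_l(0))+z^T\nabla\psi(z)\le\|z\|_1+\|t-\ell(0)\|_1.$$

The fourth powers dominate, so $(z,t)$ has a moderate bound independent of $K'$. The bound on $\partial\widehat\Psi/\partial t_l$ then shows that $K'|t_l-\ell_l(z)|$ also has such a bound. Moreover,

$$\nabla\Psi(z)=\nabla_z\widehat\Psi+\sum_l\left(\frac{\partial\widehat\Psi}{\partial t_l}+4\kappa'_l\bigl(\ell_l(z)^3-t_l^3\bigr)\right)\nabla\ell_l.$$

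Thus moderate choices of $K'$ and $1/\delta_2$ ensure $\|\nabla\Psi(z)\|_\infty\le\delta_1$.

*Step 3: Normalization.* Rescale each variable of $\widehat\Psi$ so that its fourth power has coefficient $1/4$. The gradient then has the form in (7), with $Q$ symmetric. All solutions of (7) have a moderate bound, so $Q$ and $g$ can be rounded to rationals of polynomial length at the cost of halving the tolerance. Finally, dividing all variables by a common factor $\omega$ replaces $(Q,g,\delta_*)$ by $(Q/\omega^2,g/\omega^3,\delta_*/\omega^3)$. A moderate $\omega$ brings all entries into $[-1,1]$. ∎

### B. Realizing the system at rank one

Let $c_+$ be the inner exponent of larger absolute value and $c_-$ the other one. Since $c_1c_2>0$ and $c_1\ne c_2$, the numbers

$$\rho=1-c_-/c_+,\qquad\bar\rho=1-\rho$$

lie in $(0,1)$. Define

$$\gamma=\frac{\rho(1-\rho^2)}{12},\qquad T(x)=1+\frac{x^{-\rho}-1}{\rho}\quad(x>0).$$

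Each unknown of (7) will be represented by one row and one column, whose equations are close to $T(x)=y$ and $T(y)=x$. The next lemma shows that this pair of equations has a single solution, of multiplicity three. Its uniqueness part is an elementary form of the negative Schwarzian argument from one-dimensional dynamics [20].

*Lemma 7:* As $\xi\to0$,

$$T(T(1+\xi))=1+\xi+\frac{2\gamma}{\rho}\xi^3+O(\xi^4). \tag{12}$$

Moreover, for every compact interval $J\subset(0,\infty)$ there is a constant $C$ such that all $x,y\in J$ satisfy

$$\max(|x-1|,|y-1|)^3\le C\bigl(|T(x)-y|+|T(y)-x|\bigr). \tag{13}$$

*Proof:* We have $T(1+\xi)=1-\xi+a\xi^2-b\xi^3+O(\xi^4)$ with $a=(1+\rho)/2$ and $b=(1+\rho)(2+\rho)/6$. In the composition, the quadratic terms cancel and the cubic coefficient is $2(b-a^2)=(1-\rho^2)/6$. This is (12).

Near $(1,1)$ we have $|T(T(x))-x|\le2|T(x)-y|+|T(y)-x|$, and likewise with $x$ and $y$ exchanged. Hence (13) holds in a neighborhood of $(1,1)$. By compactness, it remains to show that $T(x)=y$, $T(y)=x$ has no other positive solution.

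Since $T$ is strictly decreasing and fixes $1$, another solution may be assumed to satisfy $x<1<y$. Write $T[p,q]=(T(q)-T(p))/(q-p)$. The two equations give

$$-T[x,y]=1=T[x,1]\,T[1,y]. \tag{14}$$

For $0<p<q$, we have

$$-T[p,q]=(pq)^{-(1+\rho)/2}\exp\chi\Bigl(\tfrac12\ln\frac qp\Bigr),\qquad\chi(d)=\ln\frac{\sinh\rho d}{\rho\sinh d}.$$

Thus (14) implies $\chi(d+d')=\chi(d)+\chi(d')$ for the positive numbers $d=-\frac12\ln x$ and $d'=\frac12\ln y$. However, $\chi(0+)=0$ and

$$\chi''(d)=\frac1{\sinh^2d}-\frac{\rho^2}{\sinh^2\rho d}<0,$$

because $\sinh\rho d<\rho\sinh d$. So $\chi$ is strictly subadditive, a contradiction. ∎

*The instance.* Let $(Q,g,\delta_*)$ be given as in Lemma 6, and let $\tau>0$ be a small parameter. In the rest of this section, $O(\cdot)$ hides a polynomial in $N$ whose coefficients depend only on $\rho$. We take $\tau$ below the reciprocal of a sufficiently large such polynomial. Put

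$$E=\rho\bar\rho N\,I-\gamma Q,\qquad u^\pm=\bar\rho\mathbf 1-\tau^2E\mathbf 1\pm\tau^3\gamma g,\qquad\nu=\tau^{2/\bar\rho},$$

where $I$ is the identity matrix and $\mathbf 1$ is the vector of ones. Define a matrix $A$, with rows and columns indexed by $0,\dots,N$, by

$$A_{00}=1,\quad A_{i0}=\nu^{-\rho}u_i^+,\quad A_{0j}=\nu^{-\rho}u_j^-,\quad A_{ij}=\nu^{-1-\rho}\bigl(\rho I_{ij}+\tau^2(\bar\rho+E_{ij})\bigr) \tag{15}$$

for $i,j\ge1$. Since $\gamma\le\bar\rho/6$, we have $\bar\rho+E_{ij}\ge\bar\rho/2$. For small $\tau$ we also have $\bar\rho/2\le u_i^\pm\le1$. Hence $A$ is positive, and it is rational when $\tau$ is a suitable power of $1/2$.

We use $A$ as the coefficient array of the term with exponent $c_+$, and the all-ones array for the other term.

*Lemma 8:* Suppose that $(w,h)$ is positive and $|R_z-1|\le\tau^4$ for all entries $z$. Define

$$x_i=\nu^{-1}(w_i/w_0)^{c_+},\qquad \zeta_i=(x_i-1)/\tau\qquad(1\le i\le N).$$

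Then $\zeta_i=O(1)$ and $\zeta_i^3+(Q\zeta)_i+g_i=O(\tau)$ for all $i$.

*Proof:* Put also $y_j=\nu^{-1}(h_j/h_0)^{c_+}$. By (5), either $R_{w_i}$ or its reciprocal equals

$$w_i^{\rho c_+}\sum_{j=0}^NA_{ij}h_j^{c_+}$$

times a factor independent of $i$. Comparing row $i$ with row $0$ and substituting (15), we obtain

$$x_i^\rho\Bigl(u_i^++\rho y_i+\tau^2\sum_{j\ge1}(\bar\rho+E_{ij})y_j\Bigr)=\bigl(1+O(\tau^4)\bigr)\Bigl(1+\tau^2\sum_{j\ge1}u_j^-y_j\Bigr). \tag{16}$$

Since $E$ is symmetric, the columns give the same equation with $x,y$ exchanged and $u^+,u^-$ exchanged.

We first bound all solutions. The bracket on the left of (16) is at least $\frac{\bar\rho}2(1+\tau^2\mathbf 1^Ty)$, and the right side is at most $2(1+\tau^2\mathbf 1^Ty)$. Hence $x_i^\rho\le4/\bar\rho$, and likewise $y_i^\rho\le4/\bar\rho$. The bracket is then bounded above by a constant, while the right side is at least $1/2$. So all $x_i$ and $y_i$ lie in a compact interval $J\subset(0,\infty)$ depending only on $\rho$.

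Write

$$\xi=x-\mathbf 1,\quad \eta=y-\mathbf 1,\quad s=\max(\|\xi\|_\infty,\|\eta\|_\infty),\quad e_i=T(x_i)-y_i,\quad e_i'=T(y_i)-x_i.$$

Divide (16) by $x_i^\rho$ and use $x_i^{-\rho}=\bar\rho+\rho T(x_i)$. This gives

$$\rho e_i=\tau^2\bigl((E\eta)_i+\bar\rho(1-x_i^{-\rho})\mathbf 1^Ty\bigr)+\tau^3\gamma g_i+O(\tau^4).$$

Since $(1-x_i^{-\rho})\mathbf 1^Ty=\rho N\xi_i+O(s^2)$, this equation and its column counterpart become

$$\begin{aligned}\rho e_i&=\tau^2\bigl(\rho\bar\rho N(\xi_i+\eta_i)-\gamma(Q\eta)_i\bigr)+\tau^3\gamma g_i+O(\tau^2s^2+\tau^4),\\ \rho e_i'&=\tau^2\bigl(\rho\bar\rho N(\xi_i+\eta_i)-\gamma(Q\xi)_i\bigr)-\tau^3\gamma g_i+O(\tau^2s^2+\tau^4).\end{aligned} \tag{17}$$

As $s$ is bounded, (13) and (17) give $s^3=O(\tau^2s+\tau^3)$. Therefore

$$s=O(\tau),\qquad e_i,e_i'=O(\tau^3),\qquad \eta_i=T(x_i)-1-e_i=-\xi_i+O(\tau^2).$$

We now compute $e_i'-e_i$ in two ways. Subtracting the equations (17) gives

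$$\rho(e_i'-e_i)=-2\gamma\bigl(\tau^2(Q\xi)_i+\tau^3g_i\bigr)+O(\tau^4).$$

On the other hand, $T'=-1+O(\tau)$ between $y_i$ and $T(x_i)$, so $T(y_i)=T(T(x_i))+e_i+O(\tau^4)$. By (12),

$$\rho(e_i'-e_i)=2\gamma\xi_i^3+O(\tau^4).$$

Equating the two expressions and dividing by $2\gamma\tau^3$ proves the lemma. ∎

*Completion of the proof.* Choose $\tau$, of polynomial length, so that the error in Lemma 8 is at most $\delta_*/2$. Let $\epsilon_0$ and $M'$ be given by Lemma 2 for this instance, and put $\delta=\tau^4/M'$.

If $0\le\epsilon\le\epsilon_0$, every $\delta$-stationary point satisfies the hypothesis of Lemma 8. A sufficiently accurate rational approximation of $\zeta$ can be computed from it in polynomial time, and this approximation solves (7).

If the prescribed $\epsilon$ is larger, we rescale the instance. Multiplying both $w$ and $h$ by $\kappa$ multiplies every $R_z$ by $\kappa^{-2\Delta}$. Multiplying $A$ by $\omega$ multiplies every $R_z$ by $\omega^{-d_1}$ or $\omega^{d_2}$, according to the term in which $A$ occurs. Choose powers of two $\kappa\ge\epsilon/\epsilon_0$ and $\omega$, of polynomial length, for which these factors cancel. Division by $\kappa$ then maps a $\delta$-stationary point for $\omega A$ with lower bound $\epsilon$ to one for $A$ with lower bound $\epsilon/\kappa\le\epsilon_0$. This proves Theorem 2. ∎

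Equation (16) is unaffected by relative errors of $O(\tau^4)$ in the entries of $A$. We may therefore take these entries, and $\omega$, to be perfect powers of rationals of any fixed order. This gives rational data and weights for the α-divergences in Table I.

## VI. Conclusion

For the class (2) with positive coefficients and constants satisfying (3), we have shown that a stationary point can be computed in polynomial time if $c_1c_2<0$, and that the problem is CLS-complete if $c_1c_2>0$. In the second case, unless every CLS problem is solvable in polynomial time, no update rule or other algorithm reaches accuracy $\delta$ on all instances in time polynomial in the input length and $\log(1/\delta)$. The same obstruction applies to any larger class of objectives, such as one with more terms, that contains a hard two-term case.

Our hard instances have rank one and use exponentially small tolerances. Every rank reduces to rank one, but we have not proved a converse, so the complexity for a fixed $r\ge2$ remains open. So do the unweighted divergences with $\beta>2$ or $0\le\alpha<1/2$.
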